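# Existence of motion in Lagrangian systems subject to bilateral constraints with Coulomb's friction: A sharp bound and a dynamic Painlevé paradox

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lagrangian systems; bilateral constraint; Coulomb's friction; stick-slip motion; Painlevé's paradox; nonconvex differential inclusion; Young measure.

### Abstract

For a Lagrangian system with a positive definite mass matrix and independent bilateral constraints, the sliding contact problem is known to be well-posed when a dimensionless friction ratio $\vartheta$ is less than one. We ask when the system has a motion, sticking included. Suppose that the ranges of the normal and tangential contact matrices meet only at zero. We prove that a motion then exists, locally in time and for any number of planar or spatial contacts, if $\vartheta<2\sqrt\kappa/(1+\kappa)$. Here $\kappa$ is the condition number of the tangential Delassus matrix on its range. For every $\kappa>1$ this constant cannot be increased: just above it there are systems with constant matrices and $C^\infty$ loads that have no motion from a certain state, although their contact problem is uniquely solvable at all nearby states. Without the assumption on the ranges, we prove a bound of the same order for planar friction away from singular configurations. At a singular configuration there may be no positive bound at all.

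## 1 Introduction

This paper deals with mechanisms whose guides and joints are rough. The friction force in a bilateral constraint is bounded by a multiple of the modulus of the normal reaction, and that reaction depends in turn on the friction forces. Since Painlevé it has been known that this loop may leave the *contact problem*, which asks for the acceleration and the contact forces at a given state, without a solution. Blumentals, Brogliato and Bertails-Descoubes [6, Proposition 10] showed that the contact problem with sliding bilateral contacts has exactly one solution if

$$\mu_{\max}<\frac{\sigma_{\min}(A_{nb}(q))}{\sigma_{\max}(A_{tb}(q))},\tag{1}$$

where $A_{nb}$ and $A_{tb}$ are the normal/normal and normal/tangential coupling matrices.

The purpose of such a criterion is to certify that the model can be integrated. The evolution during persistent contact is among the questions that open [6], and the existence of a forward continuation is part of the first question in the survey [7]. Our goal is to find how small friction must be for a *motion* to exist.

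The difficulty is particular to bilateral friction. At a sticking contact the friction force ranges over an interval or a disc. It alters the normal reaction $\lambda_i$ at a sliding contact, where friction is proportional to $|\lambda_i|$. If $\lambda_i$ can change sign, or is a vector as in a revolute joint, the set of admissible accelerations is in general not convex. Filippov's existence theorem [10] then does not apply, and a limit of approximate motions may violate Coulomb's law.

Existence theorems for a single frictional contact are due to Monteiro Marques [14] and Stewart [17]. Well-posedness for point masses with analytic data is proved in [3, 8]; see [4] for a review. These works concern unilateral contact, whose friction cone is convex, as do the multi-contact paradoxes of [22]. The closest work on bilateral constraints is that of V. M. Matrosov and Finogenko [12, 13]. They prove the existence of right-hand solutions for systems with friction in one-degree-of-freedom pairs, under implicit smallness conditions. Related solvability results are given in [11]. We do not claim that our conditions contain theirs in every case. To our knowledge, neither an optimal bound nor an example of nonexistence under (1) was known.

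The results are stated in terms of the *friction ratio* $\vartheta=\mu_{\max}\|A_{nb}^{-1}A_{tb}\|$, which is less than one under (1). The mass matrix is positive definite and the constraints are independent throughout.

- **Existence (Theorem 1).** Local motions exist under the bound $\vartheta<2\sqrt\kappa/(1+\kappa)$ when the normal and tangential ranges meet only at zero. For planar friction with arbitrary tangential redundancy, they exist under a similar explicit bound near every regular configuration. The loads need only be integrable in time.
- **Optimality (Theorem 2).** For each $\kappa>1$ the constant $2\sqrt\kappa/(1+\kappa)$ is the best possible. In particular no fixed fraction of the bound (1) guarantees a motion. The counterexamples have a uniquely solvable contact problem, sticking included, near the initial state.
- **Singular configurations (Theorem 3).** There are a fixed system with three degrees of freedom and a fixed initial state such that, for every friction coefficient in $(0,1)$, some $C^\infty$ load admits no motion.

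### 1.1 Dynamics of Lagrangian systems with frictional bilateral constraints

The systems under study are

$$M(q)\ddot q+F(q,\dot q,t)=N(q)\lambda+H(q)r,\qquad h(q)=0,\tag{2a}$$

$$r_i\in-\mu_i|\lambda_i|\operatorname{Sgn}(u_i),\qquad u_i=H_i(q)^T\dot q,\qquad 1\le i\le m.\tag{2b}$$

Here $q\in\mathbb R^n$, $N=\nabla h$ and $H=(H_1\ \cdots\ H_m)$. Contact $i$ has a normal reaction $\lambda_i\in\mathbb R^{l_i}$, a friction force $r_i\in\mathbb R^{k_i}$, a sliding velocity $u_i\in\mathbb R^{k_i}$ and a coefficient $\mu_i\ge0$. The set $\operatorname{Sgn}(u_i)$ is $\{u_i/|u_i|\}$ if $u_i\ne0$, and is the closed unit ball if $u_i=0$.

Friction is *planar* when $k_i=1$ and *spatial* when $k_i=2$. A frictionless constraint is obtained with $H_i=0$. The bilateral model of [6] is the case $l_i=1$, $u_i\neq0$.

**Assumption 1.** $M$ is continuous, symmetric and positive definite. The map $h$ is $C^2$ and $N$ has full column rank. The matrix $H$ is $C^1$. The force $F$ is measurable in $t$ and continuous in $(q,\dot q)$, and on each compact set of states it is bounded by a locally integrable function of $t$.

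Let $\mathcal Q=\{q:h(q)=0\}$. A state $(q,\dot q)$ is *compatible* if $q\in\mathcal Q$ and $N(q)^T\dot q=0$.

**Definition 1.** A *motion* is a function $q$ with locally absolutely continuous derivative, together with locally integrable $\lambda$ and $r$, that satisfies (2) almost everywhere on an interval of positive length.

The *contact problem* at a given time and compatible state asks for $(\ddot q,\lambda,r)$ satisfying (2), with the constraint differentiated twice. As usual [15], $\operatorname{Sgn}(u_i)$ is replaced by $\operatorname{Sgn}(\dot u_i)$ when $u_i=0$.

**Organization:** Section 2 eliminates the normal reactions. Section 3 proves the existence theorem and applies it to examples. Section 4 constructs the systems without motion. Classical tools are stated in the appendix.

### 1.2 Further notations

**Mathematical notations.** The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. For block vectors, $s\in\operatorname{Sgn}(u)$ is meant blockwise, and $[\rho]s$ has blocks $\rho_is_i$. The principal submatrix of $W$ with index set $J$ is $W_{JJ}$. We often use that an absolutely continuous function has zero derivative almost everywhere on the set where it vanishes.

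**Mechanical notations.** Put $\mu_{\max}=\max_i\mu_i$ and

$$A_{nb}=N^TM^{-1}N,\qquad A_{tb}=N^TM^{-1}H,\qquad B=-A_{nb}^{-1}A_{tb},\qquad \vartheta=\mu_{\max}\|B\|,$$

$$\Gamma=M^{-1}(H+NB),\qquad W=H^T\Gamma=H^TM^{-1}H-A_{tb}^TA_{nb}^{-1}A_{tb}.$$

Friction forces $r$ produce normal reactions $Br$ and sliding accelerations $Wr$. We call $W$ the *tangential Delassus matrix*. It is symmetric and positive semidefinite. Two condition numbers are attached to it.

- $\kappa$ is the ratio of the largest to the smallest nonzero eigenvalue of $W$.
- $\kappa_*=\|W\|\chi^2$, where $\chi^2$ is the maximum of $\|W_{JJ}^{-1}\|$ over the nonsingular principal submatrices.

If $W=0$ we set $\kappa=1$ and $\chi=0$. If $W$ is nonsingular then $\kappa_*=\kappa$, by eigenvalue interlacing.

## 2 Elimination of the normal reactions

Define

$$a=A_{nb}^{-1}\Big(N^TM^{-1}F-\tfrac{d}{dt}(N^T)\dot q\Big),\qquad f=M^{-1}(Na-F).$$

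These functions of $(q,\dot q,t)$ have the regularity assumed for $F$.

**Proposition 1.** *Let Assumption 1 hold.*

*(i) For a compatible initial state and any integrable $r$, equation (2a) is equivalent to*

$$\ddot q=f+\Gamma r,\qquad \lambda=a+Br.\tag{3}$$

*(ii) One has $\ker W=\ker\Gamma=\{x:Hx\in\operatorname{Im}N\}$. Moreover $\ker W\subset\ker B$ if and only if*

$$\operatorname{Im}H\cap\operatorname{Im}N=\{0\}.\tag{4}$$

**Proof:** (i) For a compatible initial state, $h(q)=0$ is equivalent to $N^T\ddot q+\frac d{dt}(N^T)\dot q=0$. Solving this equation together with the dynamics for $(\ddot q,\lambda)$ gives (3).

(ii) Since $N^T\Gamma=0$, we have $W=\Gamma^TM\Gamma$, so $\ker W=\ker\Gamma$. If $\Gamma x=0$ then $Hx=-NBx$. Conversely, if $Hx=Ny$ then $Bx=-y$ and $\Gamma x=0$. The last assertion follows because $N$ is injective. ■

Condition (4) holds when $(N\ H)$ has full column rank. It also allows the columns of $H$ to be dependent, as they are for a body standing on three feet.

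**Remark 1.** When $\vartheta<1$, allowing impulsive forces yields no new motions. Suppose that $\dot q$ has bounded variation and that $\lambda,r$ are measures with $|r_i|\le\mu_i|\lambda_i|$. The computation above gives $\lambda^s=Br^s$ for their singular parts. Hence $|r^s|\le\vartheta|r^s|$, and both singular parts vanish. An "impact without collision" therefore cannot resolve the paradoxes of Section 4 in this range.

## 3 Existence of motions

### 3.1 Redistribution of redundant friction forces

When (4) fails, a self-stress $x\in\ker W$ may change the normal reactions without changing the acceleration. We need a stable rule for choosing it.

In this subsection all contacts are planar. A configuration is *regular* if, for every $J$, the rank of $W_{JJ}$ is constant near it in $\mathcal Q$. Ranks are lower semicontinuous and bounded, so regular configurations form an open dense subset of $\mathcal Q$. The function $\kappa_*$ is continuous on this subset.

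For $\rho\in\mathbb R^m_+$ let $D(\rho)=\prod_i[-\rho_i,\rho_i]$. For $p\in D(\rho)$ let $S(q,p,\rho)$ be the element of least norm of $D(\rho)\cap(p+\ker W(q))$. The estimate below adapts the bound of G. W. Stewart and Todd on scaled projections [18, 20].

**Proposition 2.** *Let $G=W(q)^{1/2}$. Then*

$$|S(q,p,\rho)-S(q,p',\rho')|\le\chi|G(p-p')|+(1+\sqrt{\kappa_*})\,|\rho-\rho'|.\tag{5}$$

*Moreover $S$ is jointly continuous at every point $(q,p,\rho)$ with $q$ regular.*

**Proof:** Let $\Pi_\rho$ be the projection onto $D(\rho)$. By the KKT conditions, the two values of $S$ have the form $\Pi_\rho(Gy)$ and $\Pi_{\rho'}(Gy')$. Their difference is $z+e$, where

$$z=\Pi_\rho(Gy)-\Pi_\rho(Gy'),\qquad |e|\le|\rho-\rho'|.$$

Put $c=G(y-y')$. The projection is nondecreasing in each coordinate, so $c_iz_i>0$ whenever $z_i\ne0$. Consider the polyhedron

$$Z=\{z':\ Gz'=Gz,\quad z'_iz_i\ge0\text{ for all }i,\quad z'_i=0\text{ if }z_i=0\}.$$

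On $Z$ the quantity $\sum_i|c_i||z_i'|=(y-y')\cdot Gz$ is constant, so $Z$ is bounded. If a nonzero vertex has support $J$, the columns of $G$ indexed by $J$ are independent. Then $W_{JJ}$ is nonsingular, and the vertex has norm at most $\chi|Gz|$. Since $z$ is a convex combination of vertices,

$$|z|\le\chi|Gz|=\chi|G(p-p')-Ge|\le\chi|G(p-p')|+\sqrt{\kappa_*}\,|e|.$$

This proves (5).

Now let $(q_k,p_k,\rho_k)\to(q,p,\rho)$ with $q$ regular. The values $S_k=S(q_k,p_k,\rho_k)$ are bounded. Pass to a subsequence converging to some $S'$, and put $S^0=S(q,p,\rho)$. Then $S'\in D(\rho)$ and $d=S^0-S'\in\ker W(q)$.

Let $J$ be the support of $d$. The kernel of $W_{JJ}$ varies continuously near $q$, and $W\succeq0$. So there are $d_k\in\ker W(q_k)$, supported in $J$, with $d_k\to d$. For $i\in J$ the midpoint $(S'_i+S^0_i)/2$ lies in $(-\rho_i,\rho_i)$. Hence $S_k+d_k/2\in D(\rho_k)$ for large $k$, and $|S_k|\le|S_k+d_k/2|$.

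In the limit $|S^0|\le|S'|\le|(S^0+S')/2|$. Strict convexity gives $S'=S^0$. ■

### 3.2 The existence theorem

**Theorem 1.** *Let Assumption 1 hold and let $U$ be a relatively open subset of $\mathcal Q$. Suppose that one of the following conditions holds throughout $U$.*

*(a) Condition (4) holds and*

$$\vartheta<\frac{2\sqrt\kappa}{1+\kappa}.\tag{6}$$

*(b) All contacts are planar, the configurations are regular, and*

$$\vartheta<\frac1{1+2\sqrt{\kappa_*}}.\tag{7}$$

*(c) $\operatorname{rank}W\le1$ and $\vartheta<1$.*

*Then a motion starts, at any time $t_0$, from every compatible state with $q(t_0)\in U$. If $U=\mathcal Q$, it extends to a motion that either is defined for all $t\ge t_0$ or has an unbounded state on a bounded interval.*

We smooth the friction law and describe possible oscillations of the forces by a Young measure, in the spirit of compensated compactness [19]. The chain rule for $|u_i|$ gives one identity per contact. Under (a) or (b) these identities exclude oscillations of the acceleration. Case (c) is a convex case in disguise, included because it costs little more.

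**Proof:** In case (b), $S$ is the map of Proposition 2. In cases (a) and (c), put $S(q,p,\rho)=p$. In all cases $|S(q,-[\rho]s,\rho)|\le|\rho|$ when $|s_i|\le1$ for all $i$.

*Step 1: friction bounds as functions of the friction directions.* Fix $q\in U$, a vector $a$, and $s$ with $|s_i|\le1$. Consider the equation for $\rho\in\mathbb R_+^m$

$$\rho_i=\mu_i\big|\big(a+B\,S(q,p,\rho)\big)_i\big|,\qquad p=-[\rho]s.\tag{8}$$

The right-hand side is a contraction in $\rho$. In cases (a) and (c) its constant is $\vartheta$, as in [6, Proposition 10]. In case (b) its constant is at most $\vartheta(1+2\sqrt{\kappa_*})$, by (5).

Thus (8) has a unique solution $\rho=\Phi(q,a,s)$, and $|\rho|\le\mu_{\max}|a|/(1-\vartheta)$. The map $\Phi$ is locally bounded and has a closed graph, so it is continuous.

*Step 2: regularization.* Let $\pi$ be a continuous retraction of a neighbourhood of $q(t_0)$ into $U$. Such a map exists by the implicit function theorem. For $k\ge1$ solve, with the given initial state,

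$$\ddot q=f+\Gamma p,\qquad p=-[\rho]s,\qquad \rho=\Phi(\pi(q),a(q,\dot q,t),s),\qquad s_i=\frac{u_i}{\sqrt{|u_i|^2+k^{-2}}}.\tag{9}$$

On a compact neighbourhood of the initial state, $|\rho|$ and the right-hand side are bounded by an integrable function $\beta(t)\ge1$ that does not depend on $k$. Carathéodory's theorem gives solutions $q^k$ on a common interval $I=[t_0,t_0+\tau]$. They remain in $\mathcal Q$ by Proposition 1, so $\pi(q^k)=q^k$.

Along a subsequence, $(q^k,\dot q^k)$ converges uniformly to some $(q,\dot q)$. Apply Theorem A of the appendix to $(\rho^k/\beta,s^k)$ and undo the scaling. We obtain probability measures $\nu_t$ on pairs $(\rho,s)$.

From now on all coefficients are evaluated along the limit. For almost every $t$, continuity of $\Phi$ shows that $\nu_t$ is carried by

$$\Sigma_t=\{(\rho,s):\ s\in\operatorname{Sgn}(u(t)),\ \rho=\Phi(q,a,s)\}.$$

Write $\mathbb E$ for the mean with respect to $\nu_t$. Put $p=-[\rho]s$, $\bar p=\mathbb Ep$ and $x=p-\bar p$. Passing to the limit in the integrated form of (9) gives

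$$\ddot q=f+\Gamma\bar p.\tag{10}$$

By dominated convergence we also have

$$\dot u^k-\dot u-W(p^k-\bar p)\to0\quad\text{in }L^1(I).\tag{11}$$

*Step 3: one identity per contact.* For $t_1<t_2$ in $I$,

$$\int_{t_1}^{t_2}s_i^k\cdot\dot u_i^k\,dt=\Big[\sqrt{|u^k_i|^2+k^{-2}}\Big]_{t_1}^{t_2}\longrightarrow|u_i(t_2)|-|u_i(t_1)|.$$

The integral of $s_i^k\cdot\dot u_i$ has the same limit. Indeed $s_i^k\to u_i/|u_i|$ where $u_i\neq0$, while both $\dot u_i$ and $\frac d{dt}|u_i|$ vanish almost everywhere on $\{u_i=0\}$.

Subtract the two integrals and use (11). This gives $\int_{t_1}^{t_2}s_i^k\cdot(W(p^k-\bar p))_i\,dt\to0$. The integrand is a polynomial in $(\rho^k/\beta,s^k)$ with integrable coefficients, so Theorem A identifies the limit. Since $t_1,t_2$ are arbitrary,

$$\mathbb E\big[s_i\cdot(Wx)_i\big]=0\qquad\text{for all }i\text{ and almost all }t.\tag{12}$$

Fix such a $t$. Using $\mathbb Ex=0$ and (12), we obtain for every $c\in\mathbb R^m$

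$$\mathbb E[x\cdot Wx]=\mathbb E[p\cdot Wx]=-\sum_i\mathbb E\big[(\rho_i-c_i)\,s_i\cdot(Wx)_i\big]\le\mathbb E\big[|\rho-c|\,|Wx|\big].\tag{13}$$

*Step 4: case (a).* Take $c_i=\mu_i|(a+B\bar p)_i|$, and let $P$ be the orthogonal projector onto $\operatorname{Im}W$. Proposition 1 gives $B=BP$. Hence $|\rho-c|\le\vartheta|Px|$ on $\Sigma_t$. By (13) and Kantorovich's inequality (Appendix B),

$$\frac{2\sqrt\kappa}{1+\kappa}\,\mathbb E\big[|Px||Wx|\big]\le\mathbb E[x\cdot Wx]\le\vartheta\,\mathbb E\big[|Px||Wx|\big].$$

By (6), $Px=0$ almost surely, and so $\rho=c$ almost surely. Therefore $\bar p=-[c]\,\mathbb Es$. The set $\operatorname{Sgn}(u)$ is convex, so it contains $\mathbb Es$. By (10), the forces $r=\bar p$ and $\lambda=a+B\bar p$ define a motion.

*Step 5: case (b).* For two points of $\Sigma_t$, (5) and (8) give

$$|\rho-\rho'|\le L\,|G(p-p')|,\qquad L=\frac{\vartheta\chi}{1-\vartheta(1+\sqrt{\kappa_*})}.$$

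By (7), $L\|G\|<1$. Square this inequality and integrate it against $\nu_t\otimes\nu_t$. With $c=\mathbb E\rho$ the result is $\mathbb E|\rho-c|^2\le L^2\,\mathbb E|Gx|^2$. Then (13) and the Cauchy–Schwarz inequality yield

$$\mathbb E|Gx|^2\le L\|G\|\,\mathbb E|Gx|^2.$$

Hence $Gx=0$ and $\rho=c$ almost surely, and $\bar p=-[c]\,\mathbb Es$.

Put $r=S(q,\bar p,c)$ and $\lambda=a+Br$. These are integrable functions of $t$, and $\Gamma r=\Gamma\bar p$. The map $S$ depends on $p$ only modulo $\ker W$, so (8) gives $c_i=\mu_i|\lambda_i|$.

It remains to check the direction of $r$. The vector $H(r-\bar p)$ lies in $\operatorname{Im}N$, which is orthogonal to $\dot q$. Thus

$$r\cdot u=\bar p\cdot u=-\sum_ic_i|u_i|.$$

Since $|r_i|\le c_i$, this forces $r_iu_i=-c_i|u_i|$ for each $i$. This is (2b).

*Step 6: case (c).* The set $\{\Gamma p:(\rho,s)\in\Sigma_t\}$ is a continuous image of the compact convex set $\operatorname{Sgn}(u(t))$. It lies in $\operatorname{Im}\Gamma$, which has dimension at most one. It is therefore a segment, and it contains $\Gamma\bar p$. Filippov's selection lemma gives a measurable choice of $(\rho,s)\in\Sigma_t$ with $\Gamma p=\Gamma\bar p$. Take $r=p$ and $\lambda=a+Bp$.

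*Step 7: continuation.* Every motion satisfies $|r|\le\mu_{\max}|a|/(1-\vartheta)$. If $U=\mathcal Q$ and the state is bounded on $[t_0,T)$ with $T<\infty$, then $\ddot q$ is integrable there. The state has a compatible limit at $T$, from which the motion restarts. Zorn's lemma gives a maximal extension. ■

**Remark 2.** In case (a), system (9) is the usual smoothing of Coulomb's law. The proof shows that every uniform limit of its solutions on $I$ is a true motion.

### 3.3 Examples

**The Painlevé–Klein system.** A rod inclined at an angle $\theta$ between two rough parallel guides has one degree of freedom, so $\operatorname{rank}W\le1$. The matrices in [6, §3.2.2] give $\|B\|=|\tan\theta|$. By case (c), motions exist when $\mu_{\max}|\tan\theta|<1$.

**A body on three feet.** A rigid body of unit mass has three feet held bilaterally in a rough plane. They form an equilateral triangle of circumradius $R$. The centre of mass lies at height $\ell>0$ above the centre of the triangle. The normal through it is a principal axis, with radius of gyration $R_g$.

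There are six tangential force components and three degrees of freedom. Forces acting in the plane have no normal resultant and no moment about axes in the plane, so (4) holds. The nonzero eigenvalues of $W$ are $3$, $3$ and $3R^2/R_g^2$. A resultant friction force $\varphi$ induces normal reactions of norm $\sqrt{2/3}\,\ell|\varphi|/R$, so $\|B\|=\sqrt2\,\ell/R$. By case (a), motions exist whenever

$$\mu_{\max}<\frac{\sqrt2\,R^2R_g}{\ell\,(R^2+R_g^2)}.$$

**Linkages.** Prismatic and revolute joints have $k_i=1$. Case (b) therefore gives a positive friction threshold near each regular configuration of any linkage that has the form (2) and satisfies Assumption 1. The number of rough joints may exceed the number of degrees of freedom.

## 4 Systems without motion

Both constructions have scalar $\lambda_i$ and $r_i$, and a common coefficient $\mu$. We take $q=(z,x)\in\mathbb R^m\times\mathbb R^d$ and

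$$M=I,\qquad h(q)=z,\qquad H=\begin{pmatrix}-B\\ G(x)\end{pmatrix},\qquad F=\begin{pmatrix}a(t)\\-g(t)\end{pmatrix}.$$

Then (2a) becomes

$$\lambda=a(t)+Br,\qquad \ddot x=g(t)+Gr,\qquad u=G^T\dot x,\qquad W=G^TG.\tag{14}$$

The data $B$, $G$, $a$ and $g$ can be chosen freely. Since $A_{nb}=I$, condition (1) is exactly $\vartheta<1$.

Each system contains an oscillator that keeps running once started, however small its amplitude. The mean force it exerts on a sliding contact can vanish while the mean modulus does not. That contact can thus detect whether the oscillator is running.

The load consists of stages that accumulate at $t=0^+$. Each stage starts the oscillator if it finds it at rest. There is no first stage, and no consistent history. This is the logic of Yablo's paradox [23]. Flat loads with accumulating stages are familiar from examples of *nonuniqueness* in unilateral dynamics [16, 3].

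### 4.1 A stick-slip oscillator

Let

$$C=\begin{pmatrix}1&3&0\\0&1&3\\3&0&1\end{pmatrix},\qquad\mathcal A=\{w\in\mathbb R^3\setminus\{0\}:\ \min_iw_i\le0\le\max_iw_i\}.$$

The proper principal minors of $C$ equal $1$ and $\det C=28$, so $C$ is a P-matrix. Cyclic matrices of this kind are known to produce spiralling solutions in oblique reflection problems [5].

**Proposition 3.** *Let $\rho\ge0$ be integrable. Let $w$ be absolutely continuous, with $\dot w=-\rho\,Cs$ and $s_i\in\operatorname{Sgn}(w_i)$ almost everywhere.*

*(i) At almost every time where $\rho>0$, either $w=0$ and $s=0$, or all $w_i$ are nonzero.*

*(ii) The norm $|w|_1=\sum_i|w_i|$ is nonincreasing.*

*(iii) If $w$ is in $\mathcal A$ at some time, it stays in $\mathcal A$.*

**Proof:** (i) Indices are taken modulo 3. Almost everywhere on $\{w_i=0,\ \rho>0\}$ we have $s_i+3s_{i+1}=0$. Then $|s_{i+1}|\le1/3$, so $w_{i+1}=0$. Going round the cycle gives $w=0$ and $Cs=0$, hence $s=0$.

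(ii) Where all $w_i$ are nonzero,

$$\tfrac d{dt}|w|_1=-3\rho\,(1+s_1s_2+s_2s_3+s_3s_1).$$

This equals $-12\rho$ if the three signs agree, and $0$ otherwise. At almost all other times the derivative is zero, by (i).

(iii) In the open positive orthant every $w_i$ is nonincreasing, so that orthant cannot be entered from outside. The same holds for the open negative orthant. Outside these two orthants $|w|_1$ is constant. ■

### 4.2 Independent contacts: the bound (6) is optimal

**Theorem 2.** *Let $\kappa>1$, $\Theta>2\sqrt\kappa/(1+\kappa)$ and $\mu>0$. There are a system (2) with nine planar contacts of coefficient $\mu$, and a compatible state at $t=0$, with the following properties.*

*(i) $M$, $N$ and $H$ are constant, $(N\ H)$ is invertible, and $F$ is a $C^\infty$ function of $t$ alone.*

*(ii) $W$ has condition number $\kappa$, $\vartheta<\Theta$, and (1) holds.*

*(iii) The contact problem has exactly one solution at every time and every compatible state near the initial one.*

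*(iv) No motion starts from the initial state.*

**Proof:** *Step 1: the data.* Put $b=2\sqrt\kappa/(\kappa-1)$. Pair contact $i$ with contact $i+4$ for $1\le i\le4$. Let $W$ be block diagonal, with $W_{99}=b$ and with the block

$$W_0=\begin{pmatrix}b&1\\1&b+2/b\end{pmatrix}$$

on each pair. We have $\det W_0=1+b^2$ and

$$\frac{(\operatorname{tr}W_0)^2}{\det W_0}=\frac{4(1+b^2)}{b^2}=\frac{(1+\kappa)^2}{\kappa}.$$

So $W_0$ has condition number $\kappa$. The entry $b$ lies between its eigenvalues, so $W$ has the same condition number. Take $G=W^{1/2}$ in (14). Then $(N\ H)$ is invertible and $\dot u=\tilde g+Wr$, where $\tilde g=Gg$ is at our disposal.

Let $\varphi\ge0$ be smooth, supported in $(1,2)$, with integral one. Put $\varphi_k(t)=2^k\varphi(2^kt)$ and

$$\rho=\sum_{j\ge1}e^{-j^2}\varphi_{2j+1},\qquad\gamma=\sum_{j\ge1}e^{-j^2}\varphi_{2j}.$$

Both functions are bounded and $C^\infty$. *Stage $j$* consists of a *running phase* $[2^{-2j-1},2^{-2j}]$, where $\gamma=0$, followed by a *transfer phase* $[2^{-2j},2^{-2j+1}]$, where $\rho=0$.

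Define the linear forms

$$\ell_1=r_1+3r_2-r_4,\qquad \ell_2=r_2+3r_3+r_4,\qquad \ell_3=r_3+3r_1,\qquad \ell_4=r_4+r_9.$$

For constants $0<\eta<1/2$ and $\alpha>0$, define $a$ and $B$ by

$$\mu\lambda_1=\mu\lambda_2=\mu\lambda_3=\rho(t),\qquad\mu\lambda_4=\gamma(t),\qquad\mu\lambda_9=\eta r_1,$$

$$\mu\lambda_{i+4}=\frac{\alpha+br_i-b^2r_{i+4}-\eta\ell_i}{1+b^2},\qquad1\le i\le4.$$

Set $\tilde g_1=\tilde g_2=\tilde g_3=\alpha$, $\tilde g_4=\alpha+\eta^2\rho(t)$, and $\tilde g_i=0$ for $i\ge5$. The initial state has $q=0$, $u_1=\dots=u_4=0$ and $u_5=\dots=u_9=1$. Property (i) holds.

For $\eta=0$ the nonzero rows of $\mu B$ are orthogonal, and each has norm $b/\sqrt{1+b^2}=2\sqrt\kappa/(1+\kappa)$. Fix $\eta$ so small that $\vartheta<\min(\Theta,1)$. This gives (ii).

*Step 2: the reduced equations.* The friction law bounds $r_1,\dots,r_4$ and $r_9$ independently of $\alpha$. Fix $\alpha$ so large that $X_i=\alpha+br_i-\eta\ell_i$ is always positive.

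Consider states with $u_5,\dots,u_9>0$. The law at contact $i+4$ reads

$$(1+b^2)r_{i+4}=-|X_i-b^2r_{i+4}|.$$

Any solution is nonpositive, so the only solution is $r_{i+4}=-X_i$. Hence $(Wr)_i=br_i+r_{i+4}=-\alpha+\eta\ell_i$ for $i\le4$. The law at contact 9 gives $r_9=-\eta|r_1|$.

Write $r_i=-\rho s_i$ for $i\le3$ and $r_4=-\gamma s_4$. Put $s=(s_1,s_2,s_3)$, $w=(u_1,u_2,u_3)/\eta$, $y=u_4/\eta$ and $e=(1,-1,0)^T$. Then

$$\dot w=-\rho\,Cs+\gamma s_4\,e,\qquad\dot y=\eta\rho\,(1-|s_1|)-\gamma s_4,\tag{15}$$

with $s_i\in\operatorname{Sgn}(w_i)$ for $i\le3$ and $s_4\in\operatorname{Sgn}(y)$.

*Step 3: the contact problem.* By Step 2 it suffices to determine $r_1,\dots,r_4$.

If $\rho(t)>0$, then $r_4=0$. The $s_i$ with $w_i\ne0$ are known, and the others must satisfy $s_i\in\operatorname{Sgn}(-(Cs)_i)$. This variational inequality on a cube has a solution by Brouwer's theorem. The difference $d$ of two solutions satisfies $d_i(Cd)_i\le0$ for all $i$. Since $C$ is a P-matrix, $d=0$.

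If $\rho(t)=0$, then $r_1=r_2=r_3=0$ and $\dot y=r_4$. The only solution is $r_4=-\gamma y/|y|$ if $y\ne0$, and $r_4=0$ if $y=0$. This proves (iii).

*Step 4: there is no motion.* Suppose that a motion exists. On some interval $[0,\tau]$ the velocities $u_5,\dots,u_9$ are positive, so (15) holds there with $w(0)=0$ and $y(0)=0$. We consider only the stages contained in this interval.

Where $y<0$ we have $\dot y\ge0$, and where $y>0$ we have $\dot y\le\eta\rho$. Hence $0\le y(t)\le\eta\int_0^t\rho$. At the start of the transfer phase of stage $j$, the value $y_j$ of $y$ thus satisfies

$$0\le y_j\le\eta\sum_{i\ge j}e^{-i^2}<e^{-j^2}.$$

During that phase $\dot y=-\gamma$ as long as $y>0$, and $\gamma$ has integral $e^{-j^2}$. So $y=0$ at the end of every stage, and hence at the start of every stage. Moreover $\dot w=-\dot y\,e$ during the transfer phase, so $w$ changes by $y_je$. It is constant there if $y_j=0$.

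Say that stage $j$ *fires* if $y_j>0$. If $w\ne0$ at the end of a running phase, then $w\neq0$ throughout that phase, by Proposition 3(ii). By Proposition 3(i), $\rho(1-|s_1|)=0$ almost everywhere in the phase, and the stage does not fire. Two facts follow.

- A stage that fires ends with $w=y_je\in\mathcal A$.
- A stage that starts with $w\in\mathcal A$ does not fire and ends with $w\in\mathcal A$, by Proposition 3(iii).

Consequently at most one stage fires. There is therefore an interval $(0,\tau']$ made of stages that do not fire. On it $|w|_1$ is nonincreasing, so $w\equiv0$. By Proposition 3(i), $s=0$ almost everywhere on $\{\rho>0\}$ in this interval. But then $y_j=\eta e^{-j^2}>0$ for each of its stages, and all of them fire. This contradiction proves (iv). ■

**Remark 3.** In these systems every configuration is regular and $\kappa_*=\kappa$. The ratio of the bounds (6) and (7) is at most $2+\sqrt5$. So (7) is optimal, as a function of $\kappa_*>1$, up to that factor.

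**Remark 4.** The convexified form of (15) has the solution $w\equiv0$, $y\equiv0$, obtained by averaging $s=\pm(1,0,0)$. Along it the mean normal reaction at contact 9 is zero, while the mean friction force is $-\eta\rho$. Convexification restores existence here by allowing friction at an unloaded sliding contact.

**Remark 5.** The load in Theorem 2 cannot be analytic. Take (14) with constant matrices, $\vartheta<1$ and an analytic load, and let $p$ be given by (8) with $S=p$. Fix $s_i$ at the contacts that slide initially. At the other contacts solve $s_i\in\operatorname{Sgn}(\dot u_i)$ at each time, using Brouwer's theorem. The solution set is subanalytic and has a subanalytic selection [21]. Along it each $\dot u_i$ has constant sign, or vanishes, on some interval $(0,\tau)$. At the contacts initially at rest, $u_i$ then has the same sign as $\dot u_i$, and we obtain a motion.

### 4.3 A singular configuration: no friction coefficient is small enough

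In Theorem 2 the system changes as $\vartheta\to0$. We now fix the system. In (14) take $m=4$, $x=(x_0,x_1,x_2)$ and

$$u_1=x_1\dot x_0,\qquad u_2=\dot x_2,\qquad u_3=\dot x_0+\dot x_1,\qquad u_4=\dot x_0+\dot x_2,$$

$$Br=(0,\ 0,\ r_2-r_1,\ r_1)^T.\tag{16}$$

Then $\vartheta=\mu(1+\sqrt5)/2$ at every configuration. The first contact has a dead centre at $x_1=0$, where its sliding velocity vanishes for all velocities of the system. Such a configuration is not regular, because $W_{11}=x_1^2$.

**Theorem 3.** *For every $\mu\in(0,1)$ there is a $C^\infty$ load $F(t)$ for which the system (14), (16) has no motion with $x(0)=0$ and $\dot x(0)=(1,0,0)$.*

**Proof:** *Step 1: the load.* For small $\delta>0$, choose a smooth $1$-periodic function $\Omega\ge0$ such that

$$\Omega\ge1\text{ on }[0,\delta],\qquad\Omega\le1\text{ on }[\delta,1],\qquad\Omega=0\text{ on }[2\delta,1-\delta],\qquad\int_0^\delta(\Omega-1)>11.$$

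Put $\rho(t)=e^{-1/t}$ and $\gamma(t)=\rho(t)\Omega(1/t)$ for $t>0$. Extended by zero, both functions are $C^\infty$. Let $t_j=1/j$ and $\tau_j=1/(j+\delta)$. Then $\gamma\le\rho$ on $[t_{j+1},\tau_j]$ and $\gamma\ge\rho$ on $[\tau_j,t_j]$. We claim that, for $\delta$ small and all $j\ge1$,

$$\int_{\tau_j}^{t_j}(\gamma-\rho)>\int_0^{\tau_j}\rho,\qquad\qquad\mu\int_{t_{j+1}}^{\tau_j}(\rho-2\gamma)>\int_{\tau_j}^{t_j}\rho.\tag{17}$$

In the variable $v=1/t$ the measure $\rho\,dt$ has density $\omega(v)=e^{-v}v^{-2}$. On $[j,j+1]$ this density lies between $\omega(j)/11$ and $\omega(j)$, and $\int_j^\infty\omega\le\omega(j)$. The first inequality follows. The second holds once $\mu\big((1-3\delta)/11-2\delta\big)>\delta$, which fixes $\delta$.

Take $a=(\rho/\mu^2,\ \gamma/\mu,\ 1,\ 0)$ and $g=(0,\mu,\rho)$, and suppose that a motion exists. On a short interval $[0,\tau]$ the quantities $\dot x_0$, $u_3$, $u_4$ and $\lambda_3$ are positive. Put $\xi=x_1$ and $y=\dot x_2$. The friction law gives

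$$r_1=-\rho s_1/\mu,\qquad r_2=-\gamma s_2,\qquad r_3=-\mu(1+r_2-r_1),\qquad r_4=-\rho|s_1|,$$

with $s_1\in\operatorname{Sgn}(\xi)$ and $s_2\in\operatorname{Sgn}(y)$. Since $\ddot\xi=\mu+r_3$ and $\dot y=\rho+r_2+r_4$, we obtain

$$\ddot\xi=-\rho s_1+\mu\gamma s_2,\qquad\dot y=\rho(1-|s_1|)-\gamma s_2.\tag{18}$$

As in Theorem 2, $0\le y(t)\le\int_0^t\rho$. On $[\tau_j,t_j]$ we have $\dot y\le\rho-\gamma\le0$ wherever $y>0$. The first inequality in (17) therefore gives $y(t_j)=0$ whenever $t_j\le\tau$.

Call a time *active* if $(\xi,\dot\xi)\ne0$. Active zeros of $\xi$ are isolated, so $|s_1|=1$ at almost every active time.

*Step 2: if $t'>0$ is active and $y(t')=0$, then all later times are active and $y$ stays zero.* As long as the times remain active, $\dot y=-\gamma s_2$. So $y=0$ and $\gamma s_2=0$ almost everywhere there. The energy $E=\frac12\dot\xi^2+\rho|\xi|$ then satisfies $\dot E=\dot\rho|\xi|\ge0$. It cannot return to zero.

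*Step 3: every $t_j\le\tau$ is active.* Suppose that $t_j$ is not. By Step 2, $t_{j+1}$ is not active either, and $y>0$ at each active time in $[t_{j+1},t_j]$.

On a maximal open interval of active times in $(t_{j+1},\tau_j)$ we thus have $s_2=1$. There the function $\tilde E=E-\mu\gamma\xi$ satisfies

$$\tilde E\ge\tfrac12\dot\xi^2+(1-\mu)\rho|\xi|,\qquad\tfrac d{dt}\tilde E=\dot\rho|\xi|-\mu\dot\gamma\xi\le K_j\tilde E$$

for some constant $K_j$. It vanishes at the left endpoint, so Gronwall's lemma gives $\tilde E=0$. No such interval exists, and $\xi=\dot\xi=0$ on $[t_{j+1},\tau_j]$.

On this interval (18) gives $\rho|s_1|\le\gamma$, hence $\dot y\ge\rho-2\gamma$. On $[\tau_j,t_j]$, the second equation of (18) and $y(t_j)=0$ give $\int\gamma s_2\ge y(\tau_j)$. By (17),

$$\dot\xi(t_j)\ge\mu\,y(\tau_j)-\int_{\tau_j}^{t_j}\rho\ \ge\ \mu\int_{t_{j+1}}^{\tau_j}(\rho-2\gamma)-\int_{\tau_j}^{t_j}\rho>0.$$

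So $t_j$ is active, a contradiction.

*Step 4: conclusion.* By Steps 2 and 3, every time in $(0,\tau]$ is active and $\ddot\xi=-\rho s_1$. It follows that

$$\frac d{dt}\frac E\rho=-\frac{\dot\rho\,\dot\xi^2}{2\rho^2}\le0.$$

Since $\rho$ is increasing, $|\dot\xi(t)|\le t\rho(t)$, and so $E/\rho\to0$ as $t\to0^+$. Thus $E\equiv0$ and no time is active. This contradiction completes the proof. ■

## 5 Recapitulation

Under Assumption 1, the sliding contact problem is well-posed for $\vartheta<1$. The existence of a motion depends in addition on the tangential Delassus matrix, which does not appear in (1).

| Contacts | A local motion exists if | Optimality |
|---|---|---|
| Planar or spatial, $\operatorname{Im}H\cap\operatorname{Im}N=\{0\}$ | $\vartheta<2\sqrt\kappa/(1+\kappa)$ | Best constant for each $\kappa>1$ |
| Planar, any tangential redundancy, regular configurations | $\vartheta<1/(1+2\sqrt{\kappa_*})$ | Within a factor $2+\sqrt5$ for $\kappa_*>1$ |
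| $\operatorname{rank}W\le1$ | $\vartheta<1$ | Same bound as for the contact problem |
| Planar, singular configuration | No positive bound in general | Theorem 3 |

Theorem 2 bears on event-driven integration. An integrator may find a unique acceleration at every state it visits, although the initial value problem has no solution.

Optimality is meant over all systems with a given condition number. A particular mechanism may have motions for larger friction. The counterexamples use specially chosen loads, and we do not claim that they persist under perturbation. We have not treated uniqueness of the motion, equality in (6), or unilateral constraints with impacts. The case of spatial friction where (4) fails and $\operatorname{rank}W\ge2$ also remains open.

## A Young measures and measurable selections

**Theorem A** ([2]). *Let $I$ be a bounded interval, $K\subset\mathbb R^d$ a compact set, and $z_k:I\to K$ measurable functions. There are a subsequence and a measurable family $(\nu_t)$ of probability measures on $K$ such that*

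$$\int_I\phi(t)\,\psi(z_k(t))\,dt\to\int_I\phi(t)\int_K\psi\,d\nu_t\,dt\qquad\text{for all }\phi\in L^1(I),\ \psi\in C(K).$$

For almost every $t$, $\nu_t$ is carried by the cluster points of $(z_k(t))$. Indeed Fatou's lemma gives $\int\psi\,d\nu_t\le\limsup_k\psi(z_k(t))$ almost everywhere, and it suffices to apply this to a countable dense family of $\psi$.

**Filippov's selection lemma** ([1, §8.2]). *Let $K(t)$ be a measurable family of nonempty compact sets. Let $\psi(t,s)$ be measurable in $t$ and continuous in $s$. If $y$ is measurable and $y(t)\in\psi(t,K(t))$ almost everywhere, then $y(t)=\psi(t,s(t))$ almost everywhere for some measurable $s(t)\in K(t)$.*

## B Two matrix facts

**Kantorovich's inequality.** Let $W$ be symmetric and positive semidefinite, with extreme nonzero eigenvalues $w_-\le w_+$. Let $P$ be the orthogonal projector onto its range. Expanding $(w_+Px-Wx)\cdot(Wx-w_-Px)\ge0$ gives

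$$(w_++w_-)\,x\cdot Wx\ge|Wx|^2+w_+w_-|Px|^2\ge2\sqrt{w_+w_-}\,|Px||Wx|.$$

Hence $x\cdot Wx\ge\frac{2\sqrt\kappa}{1+\kappa}|Px||Wx|$ with $\kappa=w_+/w_-$.

**P-matrices** ([9, Theorem 3.3.4]). All principal minors of $C$ are positive if and only if the inequalities $d_i(Cd)_i\le0$ for all $i$ imply $d=0$.
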